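\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\QM}{Q_{\mathrm{MDP}}}

\title{A short proof that modified POMCP-DPW converges to QMDP,\\ with a corrected rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree search with unweighted particles ignores the value of information when observations are continuous. Sunberg and Kochenderfer formalized this by showing that a modified POMCP-DPW solver converges to the QMDP value, using the consistency theorem for polynomial upper confidence trees. This paper gives a direct proof in three short lemmas, with no outside tool beyond Hoeffding's inequality. Only an expected error has to be passed from one depth to the next. The published exponent, $1/(10d_{\max}-7)$, turns out to be false in general. We prove the theorem with an explicit corrected exponent and give conditions under which that exponent is the best possible.
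\end{abstract}

\section{Introduction}

In a partially observable Markov decision process (POMDP), an agent acts on a system whose state it sees only through noisy observations. A good policy may therefore pay to learn about the state. The QMDP approximation \cite{littman} assumes that the state will be revealed after one step, so it never makes such a payment.

Sunberg and Kochenderfer \cite{sk} found that partially observable Monte Carlo planning with double progressive widening (POMCP-DPW) falls into this approximation when observations are continuous. Their Theorem~1 concerns a modified version of the solver with horizon $D=d_{\max}$. It asserts that after $n$ iterations, for every action $a$ and exponentially surely in $n$,
\begin{equation}\label{eq:pub}
|\hat Q(b,a)-\QM(b,a)|\le C\,n^{-1/(10D-7)}.
\end{equation}
Their proof identifies the solver with the polynomial upper confidence tree (PUCT) algorithm and then cites its analysis \cite{auger}, where all of the quantitative work is done.

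This paper replaces that route with a short, self-contained argument. The algorithm, the hypotheses, the limit, and the exponentially sure polynomial convergence are retained. \emph{The exponent is not retained in every case, because \eqref{eq:pub} is false as printed.} The rate must depend on the exponent $p$ in the regularity hypothesis, and it matters whether $n$ counts iterations or visits to the action. We prove a bound for each way of counting. Separate examples, which the convergence proof does not use, show that the corrections are necessary.

Section~\ref{sec:prior} reviews earlier analyses, and Section~\ref{sec:background} fixes notation. Section~\ref{sec:alg} describes the solver, states the theorem, and compares it with \eqref{eq:pub}. The complete proof of the theorem is in Appendix~\ref{sec:proof}.

\section{Prior Work}\label{sec:prior}

POMCP is due to Silver and Veness \cite{silver}, and double progressive widening to Cou\"etoux et al.\ \cite{couetoux}. The closest analysis, and the only other one we know for the present algorithm, is that of Auger, Cou\"etoux, and Teytaud \cite{auger}. They propagate exponentially sure bounds through both kinds of tree node, including the nodes where actions are chosen adaptively. We keep their alternating induction, but need no tail bound at those nodes. Lower bounds on visit counts, of the kind we use once at the root, appear in their work and in Benchetrit et al.\ \cite{benchetrit}. The collapse of each belief to one particle is the observation of Sunberg and Kochenderfer \cite{sk}.

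Later analyses treat other algorithms. Shah, Xie, and Xu \cite{shah} propagate bias and polynomial concentration together through finitely branching trees. Mao et al.\ \cite{mao} and Dam \cite{dam} handle continuous actions by hierarchical partitioning. Zhitnikov and Indelman \cite{zhitnikov} prove convergence of a constrained search in belief space, and Kong and Indelman \cite{kong} give finite-time bounds for weighted-particle solvers with finitely many actions.

Several of our ingredients are classical. Concentration across independent successor samples underlies sparse sampling \cite{kearns}. Chang et al.\ \cite{chang} use bandit regret to control bias by induction on depth. Examining an action at the last time it is selected is a standard device for upper confidence rules such as that of Auer et al.\ \cite{auer}. The simplification here comes from combining these ideas with the fact that the solver visits observations on a deterministic schedule.

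\section{Background}\label{sec:background}

\subsection{POMDPs}

The problem has horizon $D$, discount $\gamma\le1$, and initial belief $b$. Given a state $s$ and an action $a$, a generative model draws a successor $s'$, an observation $o$, and a reward $r=R(s,a,s')$. As in the analysis \cite{auger} on which \eqref{eq:pub} rests, rewards are bounded. Fix $L>0$ that bounds the absolute value of every discounted return.

With $d$ steps remaining, the fully observable values are given by $V_0=0$ and
\[
Q_d(s,a)=\E[r+\gamma V_{d-1}(s')],\qquad V_d(s)=\sup_a Q_d(s,a).
\]
We make the usual assumption that these functions are measurable. At each node, candidate actions are drawn independently from a sampler.

\begin{definition}[Regularity hypothesis]
There are $\theta>0$ and $p>1$ such that, at any state $s$ with $d$ steps remaining, a sampled action $a$ satisfies
$\Prob\big(V_d(s)-Q_d(s,a)\le u\big)\ge\min(1,\theta u^p)$ for all $u>0$.
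\end{definition}

\subsection{Concentration}

A property holds \emph{exponentially surely in $n$} if its failure probability is at most $C\exp(-cn^\eta)$ for some $C,c,\eta>0$. Hoeffding's inequality \cite{hoeffding} states that a sum $S$ of independent variables $S_j\in[-\ell_j,\ell_j]$ satisfies
\[
\Prob(|S-\E S|\ge u)\le2\exp\Big(-u^2\Big/\,2\textstyle\sum_j\ell_j^2\Big)\qquad(u>0).
\]

\section{Algorithms}\label{sec:alg}

\subsection{Modified POMCP-DPW}

The search tree alternates between \emph{history nodes}, beginning with the root $b$, and \emph{action nodes}. Nodes with $d$ steps remaining use positive coefficients $\alpha_d$ for action widening, $\beta_d$ for observation widening, and $e_d$ for exploration. We allow any values with
\[
\alpha_d+e_d<1,\qquad \beta_1\le1,\qquad \beta_d<1\quad(d\ge2).
\]
Each iteration calls the root with a fresh state drawn from $b$. A node numbers its own calls $t=1,2,\dots$ and responds as follows.

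\begin{itemize}
\item A history node returns $0$ if $d=0$. Otherwise it samples a new action if $\lfloor t^{\alpha_d}\rfloor>\lfloor(t-1)^{\alpha_d}\rfloor$. It then calls an action that maximizes the \emph{score}
\[
\hat Q+\sqrt{t^{e_d}/N}
\]
and returns the result. Here $N$ is the number of earlier calls to the action and $\hat Q$ is their mean return. The score is $+\infty$ if $N=0$.

\item An action node generates a new transition if $\lfloor t^{\beta_d}\rfloor>\lfloor(t-1)^{\beta_d}\rfloor$, stores $s'$ in the child labelled $o$, and selects that child. Otherwise it selects the child with the smallest ratio of visits to times generated, with ties going to the oldest. It calls the selected child with a state stored there, and returns the reward plus $\gamma$ times the result.
\end{itemize}

When a transition is reused, so is its reward. At the root, the listing in \cite{sk} instead recomputes the reward from the fresh state. We cover this variant too when $R$ is a function of the state and action, as in that paper's problem description. (For general $R$, pairing a fresh $s$ with an unrelated $s'$ can give the wrong mean.)

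\begin{definition}[QMDP value]
$\QM(b,a)=\E_{s\sim b}\,Q_D(s,a)$.
\end{definition}

\begin{definition}[Feasible rates]
Positive numbers $q_1,v_1,q_2,\dots,v_{D-1},q_D$ are \emph{feasible} if
\begin{gather}
q_d<\beta_d/2,\qquad q_{d+1}\le(1-\beta_{d+1})\,v_d,\label{eq:q}\\
v_d\le\min\Big\{\frac{\alpha_d}{p},\ \frac{1-\alpha_d-e_d}{2},\ \frac{e_dq_d}{1-2q_d}\Big\}.\label{eq:v}
\end{gather}
\end{definition}

Feasible rates always exist, since they can be chosen one at a time in the order listed.

\begin{theorem}[Convergence to QMDP]\label{thm:main}
Consider a POMDP as in Section~\ref{sec:background} whose observations are continuous with a density, and assume the regularity hypothesis. For any feasible rates there is a constant $C$ for which modified POMCP-DPW has the following properties.
\begin{enumerate}
\item[(a)] For every root action $a$, after $m$ visits to $a$ and exponentially surely in $m$,
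\[
|\hat Q(b,a)-\QM(b,a)|\le C\,m^{-q_D}.
\]
\item[(b)] After $n$ iterations and exponentially surely in $n$, all root actions created in the first $n/2$ iterations simultaneously satisfy
\[
|\hat Q(b,a)-\QM(b,a)|\le C\,n^{-e_Dq_D}.
\]
\end{enumerate}
\end{theorem}

Part (b) covers each root action once $n$ is large. Some waiting period is unavoidable, since an action that has just been created has a single sample.

The proof is in Appendix~\ref{sec:proof}, and its idea is as follows. Observations never repeat, so each history below the root holds one state. An action node then divides its calls among independent subtrees in proportions that are fixed in advance. Its estimate is therefore concentrated about its mean, \emph{however those subtrees behave}. Only the mean remains to be located, and for that an expected regret bound at history nodes is enough.

\subsection{The Published Exponent}

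No choice of coefficients makes \eqref{eq:pub} true under its stated hypotheses.

\begin{proposition}\label{prop:false}
Let $D\ge2$ and $p>10D-7$. There is a POMDP satisfying the hypotheses for which \eqref{eq:pub} fails for all coefficients, whether $n$ counts iterations or visits.
\end{proposition}

\begin{proof}
Let $\gamma=1$. The state consists of a step counter and an irrelevant continuous coordinate, observations are independent uniform noise, and actions are sampled uniformly from $[0,1]$. The only reward is $-a^{1/p}$, at the last step. Regularity holds with $\theta=1$, and $\QM(b,\cdot)=0$. During $n$ simulations at most $n$ last-step actions are drawn. With probability at least $1/2$ they all exceed $1/(2n)$. In that case every return, and hence the estimate, is below $-(2n)^{-1/p}$.
\end{proof}

For moderate $p$, Theorem~\ref{thm:main} does give \eqref{eq:pub} at every horizon once the coefficients are retuned. Appendix~\ref{sec:hyper} lists the values.

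\begin{corollary}\label{cor:tuned}
With suitable coefficients, Theorem~\ref{thm:main}(b) gives any exponent smaller than $1/(2D+p(D-1))$. In particular, it gives the exponent $1/(10D-7)$, in iterations, for all $D$ and all $p\le8$.
\end{corollary}

For fixed coefficients, call feasible rates \emph{tight} if, for each $d<D$, we have $q_{d+1}=(1-\beta_{d+1})v_d$ and either
\begin{equation}\label{eq:tight}
v_d=\frac{\alpha_d}{p},\qquad\text{or}\qquad d\ge2\ \text{ and }\ v_d=\frac{e_dq_d}{1-2q_d}<\frac{1-\alpha_d-e_d}{2}.
\end{equation}

\begin{proposition}\label{prop:tight}
If $D\ge2$ and the rates are tight, then neither exponent in Theorem~\ref{thm:main} can be increased.
\end{proposition}

This is proved in Appendix~\ref{sec:lower}. Appendix~\ref{sec:hyper} records the PUCT coefficients that \cite{sk} prescribes and shows that they have tight rates. For those coefficients, Theorem~\ref{thm:main} therefore yields \eqref{eq:pub} for every pair $(D,p)$ for which it is true.

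\section{Conclusion}

Modified POMCP-DPW converges to the QMDP value for two elementary reasons: action nodes average independent subtrees, and history nodes have small expected regret. The qualitative conclusion of Sunberg and Kochenderfer is confirmed, although the rate they import needs correction. We have not determined the best exponent for coefficients that admit no tight rates.

\appendix

\section{Hyperparameters}\label{sec:hyper}

\paragraph{Coefficients for Corollary~\ref{cor:tuned}.}
Take $\lambda>2$, put $\kappa=\lambda+p$, and set
\[
q_d=\frac1{\kappa d-p},\quad\beta_d=\lambda q_d\quad(d\le D),\qquad
v_d=\frac1{\kappa d},\quad\alpha_d=pv_d,\quad e_d=1-(p+2)v_d\quad(d<D).
\]
Then $q_d<\beta_d/2$ and $1-\beta_{d+1}=\kappa d\,q_{d+1}$, so \eqref{eq:q} holds. All three terms in \eqref{eq:v} equal $v_d$. At the root take $e_D<1$ and $\alpha_D=(1-e_D)/2$. As $\lambda\downarrow2$ and $e_D\uparrow1$, the exponent $e_Dq_D$ tends to $1/(2D+p(D-1))$. For $p\le8$ this limit is at least $1/(10D-8)$, which proves the corollary.

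\paragraph{The PUCT coefficients.}
Sunberg and Kochenderfer refer to Table~1 of \cite{auger} without reproducing it. In our indexing its entries are
\[
\alpha_d=\frac1{10d-3},\qquad e_d=\frac1{2p}\Big(1-\frac3{10d}\Big),\qquad\beta_1=1,\qquad\beta_d=\frac3{10d-8}\quad(d\ge2).
\]
These entries are quoted from memory and have not been checked against the printed table. The comparison below uses them, but none of the numbered results does.

Take $q_1=1/3$, $v_d=\min\{\alpha_d/p,\ e_dq_d/(1-2q_d)\}$, and $q_{d+1}=(1-\beta_{d+1})v_d$. This gives
\[
v_1=\frac{\alpha_1}p=\frac1{7p},\qquad q_2=\frac3{28p},\qquad q_3=\frac{969}{880\,p\,(28p-6)}<0.051.
\]
We have $v_d\le1/7<(1-\alpha_d-e_d)/2$ and $q_2<1/8=\beta_2/2$. For $d\ge3$ we have $q_d\le1/(10d-13)<\beta_d/2$. The rates are therefore feasible and tight. Moreover $q_{d+1}<0.56\,q_d$ for $d\ge3$, so $q_D<1/(10D-7)$ whenever $D\ge4$.

With $n$ counting visits, \eqref{eq:pub} thus holds in exactly three cases: $D=1$; $D=2$ with $p\le39/28$; and $D=3$ with $q_3\ge1/23$, which means $p$ at most about $1.064$. Theorem~\ref{thm:main}(a) proves it in each. With $n$ counting iterations it fails at every horizon, because $e_Dq_D<q_D/2<1/(10D-7)$; see Remark~\ref{rem:one} for $D=1$.

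\section{Proof of Theorem 1}\label{sec:proof}

We write $X\lesssim Y$ if $X\le CY$. The positive constants $C$ and $c$ may change from line to line. They depend on $L,\theta,p,D$, the coefficients, and the rates, but not on the node or the number of calls. Depth subscripts are dropped when the depth is clear.

Because observations have a density, a new observation almost surely differs from the finitely many already present. Every history node below the root is therefore generated once, holds one state, and is always called with that state. In particular, an action node that does not widen selects its least visited child.

Give each node its own independent source of randomness. The root's choice of action does not use the fresh state from $b$, so we may let the chosen action node draw that state. A subtree changes only when it is called. Hence its infinite sequence of returns is defined in advance, and its parent only decides how much of the sequence to read. Let $\hat Q_m$ be the mean of the first $m$ returns of an action node, and $\hat V_n$ the mean of the first $n$ returns of a history node below the root. Their targets are $Q=Q_d(s,a)$ and $V=V_d(s)$, with $Q=\QM(b,a)$ for a root action. Probabilities at a node are conditional on the path that leads to it.

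\begin{lemma}[Action nodes]\label{lem:action}
Suppose that $d=1$, or that $\E|\hat V_n-V|\lesssim n^{-v_{d-1}}$ at history nodes with $d-1$ steps remaining. Put $\eta=\beta_d-2q_d>0$. At every action node with $d$ steps remaining,
\begin{equation}\label{eq:tail}
\Prob\big(m^{q_d}|\hat Q_m-Q|>C+u\big)\le2\exp(-cu^2m^\eta)\qquad(m\ge1,\ u>0).
\end{equation}
Moreover, each moment of $Z=\sup_m m^{q_d}|\hat Q_m-Q|$ is bounded uniformly over these nodes.
\end{lemma}

\begin{proof}
After $m$ calls there are $k=\lfloor m^\beta\rfloor$ children, and their visit counts $m_1,\dots,m_k$ are deterministic. A child revisited at call $t\le m$ had at most $t/\lfloor t^\beta\rfloor\le2m^{1-\beta}$ earlier visits. Hence
\begin{equation}\label{eq:counts}
m_j\le3m^{1-\beta},\qquad\text{and so}\qquad\textstyle\sum_jm_j^2\le3m^{2-\beta}.
\end{equation}
Let $S_j$ be the total return of the calls routed to child $j$. The $S_j$ use disjoint sets of random draws, so they are independent. Also $|S_j|\le Lm_j$ and $m\hat Q_m=\sum_jS_j$. Hoeffding's inequality gives
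\begin{equation}\label{eq:conc}
\Prob\big(|\hat Q_m-\E\hat Q_m|\ge x\big)\le2\exp\big(-x^2m^\beta/(6L^2)\big).
\end{equation}

Each immediate reward has the correct mean, so $\E\hat Q_m=Q$ if $d=1$. If $d\ge2$, put $v=v_{d-1}$. Conditioning on child $j$ and applying the hypothesis gives $|\E S_j-m_jQ|\lesssim m_j^{1-v}$. By concavity and \eqref{eq:q},
\[
|\E\hat Q_m-Q|\lesssim\frac1m\sum_jm_j^{1-v}\le(k/m)^v\le m^{-q}.
\]
Together with \eqref{eq:conc} at $x=um^{-q}$, this proves \eqref{eq:tail}. For $u\ge1$ we have $u^2m^\eta\ge(u^2+m^\eta)/2$. Summing \eqref{eq:tail} over $m$ therefore gives $\Prob(Z>C+u)\lesssim\exp(-cu^2/2)$, which bounds the moments.
\end{proof}

\begin{lemma}[History nodes]\label{lem:history}
Let $1\le d<D$, and suppose that each moment of $Z$ is uniformly bounded at action nodes with $d$ steps remaining. Then $\E|\hat V_n-V|\lesssim n^{-v_d}$ at history nodes with $d$ steps remaining.
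\end{lemma}

\begin{proof}
Let the $i$th sampled action have gap $\Delta_i=V-Q_d(s,a_i)\ge0$, estimates $\hat Q_{i,m}$, and error constant $Z_i$, so that
\begin{equation}\label{eq:Z}
|\hat Q_{i,m}-(V-\Delta_i)|\le Z_i\,m^{-q}\qquad\text{for all }m\ge1.
\end{equation}
The moment bounds for $Z_i$ hold conditionally on all the sampled actions. Let $n_i$ be the number of times action $i$ is selected in the first $n$ calls. Then $n\hat V_n=\sum_in_i\hat Q_{i,n_i}$, and the sum has at most $n^\alpha$ terms.

\emph{Overestimation.} By \eqref{eq:Z} and H\"older's inequality,
\[
n(\hat V_n-V)\le\sum_iZ_in_i^{1-q}\le\Big(\sum_iZ_i^{1/q}\Big)^qn^{1-q}.
\]
Jensen's inequality then gives $\E(\hat V_n-V)^+\lesssim n^{-(1-\alpha)q}$. This is at most $n^{-v}$, because \eqref{eq:v} implies $(1-\alpha)q\ge2vq+eq\ge2vq+(1-2q)v=v$.

\emph{Underestimation.} Put $W_i=Z_i^{1/(1-2q)}$. A weighted geometric mean of two nonnegative numbers is at most their sum, so for all $m,t\ge1$,
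\[
Z_im^{-q}=\Big(\sqrt{t^e/m}\Big)^{2q}\Big(W_i\,t^{-eq/(1-2q)}\Big)^{1-2q}\le\sqrt{t^e/m}+W_it^{-v}.
\]
By \eqref{eq:Z}, the score of action $i$ at call $t$ is thus at least $V-\Delta_i-W_it^{-v}$, whatever its visit count. The selected action has score at least $V-\varepsilon_t$, where
\[
\varepsilon_t=\min_{i\le t^\alpha}\big(\Delta_i+W_it^{-v}\big).
\]
This sequence is nonnegative and nonincreasing. To bound its mean, let $J$ be the index of the smallest gap among the first $k=\lfloor t^\alpha\rfloor$. Since $J$ depends only on the sampled actions, $\E W_J\lesssim1$. Regularity gives $\Prob(\Delta_J>u)\le\exp(-k\theta u^p)$, and integrating over $u$ gives $\E\Delta_J\lesssim k^{-1/p}\lesssim t^{-v}$. Hence $\E\varepsilon_t\lesssim t^{-v}$.

Let $t_i\le n$ be the last call at which action $i$ is selected. If $n_i\ge2$, its score at that call shows that
\[
V-\hat Q_{i,n_i-1}\le\varepsilon_{t_i}+\sqrt{n^e/(n_i-1)}.
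\]
Multiply by $n_i-1$ and include the last return, which is at least $V-2L$. The result is
\[
n_i(V-\hat Q_{i,n_i})\le n_i\varepsilon_{t_i}+\sqrt{n^en_i}+2L,
\]
and this also holds when $n_i=1$. By monotonicity, $n_i\varepsilon_{t_i}$ is at most the sum of $\varepsilon_t$ over the calls that selected $i$. Summing over $i$ and using the Cauchy--Schwarz inequality,
\[
n(V-\hat V_n)\le\sum_{t\le n}\varepsilon_t+n^{(1+\alpha+e)/2}+2Ln^\alpha.
\]
Since $\alpha\le(1+\alpha+e)/2\le1-v$, the right side has expectation $\lesssim n^{1-v}$. Therefore $\E(V-\hat V_n)^+\lesssim n^{-v}$.
\end{proof}

The last lemma serves only to convert visits into iterations.

\begin{lemma}[Root visits]\label{lem:visits}
After $n$ iterations, a root action created in the first $n/2$ iterations has $N\ge cn^{e_D}$ visits.
\end{lemma}

\begin{proof}
We may assume $N\le(n/2)^e/(16L^2)$, so that $\sqrt{t^e/N}\ge4L$ for $n/2<t\le n$. Suppose that an action with $N'$ earlier visits is selected at such a time. Comparing scores gives
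\[
\sqrt{t^e/N'}\ge\sqrt{t^e/N}-2L\ge\tfrac12\sqrt{t^e/N},
\]
so $N'\le4N$. Each action is therefore selected at most $4N+1\le5N$ times in this period. It follows that $n/2\le5Nn^\alpha$, and so $N\ge n^{1-\alpha}/10\ge n^e/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:action} and~\ref{lem:history} alternately, starting from $d=1$. This establishes \eqref{eq:tail} at every root action, and taking $u=1$ gives (a). For (b), take a union bound over the at most $n$ root actions and over all $m$ with $cn^{e_D}\le m\le n$. The bound in (a) then holds for all these pairs, except with probability at most $2n^2\exp(-cn^{e_D\eta})$. By Lemma~\ref{lem:visits}, the visit count of every action in (b) lies in this range.
\end{proof}

\begin{remark}
If the sampler can repeat an action, the repeat may either receive a new node or share the earlier one. The proof covers both conventions. Lemma~\ref{lem:history} uses no independence between the $Z_i$, and sharing only removes terms from the sums over action nodes.
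\end{remark}

\section{Proof of Proposition 2}\label{sec:lower}

As in Proposition~\ref{prop:false}, we take $\gamma=1$, pure-noise observations, uniform actions in $[0,1]$, and states that carry a stage label and a continuous coordinate. Below the root, all rewards lie in $[-1,0]$, all states have value $0$, and regularity holds with $\theta=1/2$.

We show by induction on $d<D$ that, for every $w>v_d$, there is such a problem with a distribution $\mu$ over states with $d$ steps remaining for which
\begin{equation}\label{eq:lowV}
\E_{s\sim\mu}\E\hat V_n\le-cn^{-w}\qquad\text{for all }n.
\end{equation}
Given \eqref{eq:lowV}, consider an action, called \emph{go}, that pays $0$ and draws its successor from $\mu$. Its value is $0$, and \eqref{eq:counts} shows that for some $c_0>0$,
\begin{equation}\label{eq:lowQ}
\E\hat Q_m\le-3c_0m^{-\rho}\qquad\text{for all }m,
\end{equation}
where $\rho=(1-\beta_{d+1})w$. By tightness, $\rho$ can be taken arbitrarily close to $q_{d+1}$.

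\emph{First case of \eqref{eq:tight}.} This case includes $d=1$. Let action $a$ pay $-a^{1/p}$, with no later rewards. With probability at least $1/2$, all actions drawn in $n$ calls exceed $1/(2n^\alpha)$. This gives \eqref{eq:lowV}.

\emph{Second case of \eqref{eq:tight}.} Here $\alpha+e/(1-2q)=\alpha+e+2v<1$. By induction there is a go action with $d$ steps remaining that satisfies \eqref{eq:lowQ}, with $\rho>q$ so close to $q$ that $\rho<\beta/2$ and $\alpha+e/(1-2\rho)<1$. Fix $\zeta>0$, and let the state carry a number $\delta\in[0,1]$ with $\Prob(\delta\le x)=x^\zeta$. Half of the action interval acts as go. The other half acts as \emph{stop}, which pays $-\delta$ with no later rewards.

For large $n$ put
\[
m=\big\lceil(n^{e/2}/c_0)^{2/(1-2\rho)}\big\rceil,\qquad x=c_0m^{-\rho}.
\]
Then $\sqrt{n^e/m}\le x\le1$ and $n^\alpha m\le n/2$. With probability $\frac12(1-2^{-\zeta})x^\zeta$, the first sampled action is a stop and $x/2\le\delta\le x$. By \eqref{eq:conc} and \eqref{eq:lowQ}, every go action drawn in $n$ calls has $\hat Q_m\le-2x$, except with probability at most $2n^\alpha\exp(-cm^{\beta-2\rho})=o(x^\zeta)$.

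Suppose that both events occur. Through call $n$, a go action with $m$ visits has score at most $-x$, while the first action has score greater than $-\delta\ge-x$. No go action therefore receives more than $m$ visits. At least half of the calls select a stop, so $\hat V_n\le-x/4$. Returns are never positive, and hence
\[
\E\hat V_n\le-cx^{1+\zeta}\le-c'n^{-(1+\zeta)e\rho/(1-2\rho)}.
\]
The finitely many small $n$ are absorbed into the constant, since $\E\hat V_n<0$ for every $n$. The exponent tends to $v_d$ as $\rho\downarrow q$ and $\zeta\downarrow0$, which completes the induction.

\emph{The root.} Take a go action with $q_D<\rho<\beta_D/2$. By \eqref{eq:conc}, \eqref{eq:lowQ}, and the Borel--Cantelli lemma, almost surely $\hat Q_m\le-c_0m^{-\rho}$ for all large $m$. An exponentially sure bound also holds almost surely for all large $m$. Thus (a) fails for any exponent above $\rho$.

For (b), let half of the root actions be go, and let the others pay $1$ with no later rewards. With probability $1/4$, the first action is a go and the second pays $1$. Once both are present, the first is selected only when its exploration bonus exceeds $1$. Its visit count is therefore at most $n^{e_D}+O(1)$, and it tends to infinity by Lemma~\ref{lem:visits}. Its error is eventually at least $cn^{-e_D\rho}$, so (b) fails for any exponent above $e_D\rho$. Since $\rho$ can be arbitrarily close to $q_D$, the proposition follows. \qed

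\begin{remark}\label{rem:one}
If $D=1$ and $\beta_1=1$, let go pay $-1$ or $0$ with equal probability. By the law of the iterated logarithm, its error almost surely exceeds $m^{-1/2}$ for infinitely many $m$. The argument for (b) then rules out every exponent above $e_1/2$ in iterations.
\end{remark}

\end{document}
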